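\documentclass[a4paper, onecolumn, nofootinbib]{revtex4-2}

\usepackage[utf8]{inputenc}
\usepackage{mathtools, amssymb, bm}
\usepackage{hyperref}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\var}{Var}
\DeclarePairedDelimiter\mean{\langle}{\rangle}

\begin{document}

\title{A one-bond recursion for Hopfield Neural Networks and Dense Associative Memories with spatial correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Correlations between the entries of a pattern change the amount of data that a Hebbian network can hold. De Marzo and Iannelli quantified this effect, within the signal to noise technique, for patterns drawn from an Ising chain, and found a critical line along which the load falls as the correlation grows. Here we give a short proof of their result. Factoring out the first bond of the chain gives three scalar recursions, from which the signal and the noise are read off without any correlation function or multiple sum. The noise turns out to be a quadratic function of the signal, and this yields both the critical line and its monotonicity. The same step applies to Dense Associative Memories of every odd order. There it confirms the scaling and the decrease of the capacity, and it corrects the formula previously given for the noise.
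\end{abstract}

\maketitle

\section{Introduction}

The Hopfield Neural Network (HNN) \cite{hopfield} stores $K$ binary patterns in the pairwise couplings of $N$ neurons. When all the stored bits are independent and unbiased, the replica method predicts retrieval up to a load $K/N=\alpha_c\approx0.14$ \cite{ags}. Dense Associative Memories (DAMs) couple the neurons in groups of $p$, and hold a number of patterns of order $N^{p-1}$ \cite{baldi, abbott, krotov}.

Less is known when nearby entries of a pattern tend to agree. Monasson \cite{monasson} studied this situation for optimal couplings. For Hebbian couplings, L\"owe \cite{lowe} proved lower bounds on the capacity with patterns generated by a Markov chain, and L\"owe and Vermet \cite{lowevermet} treated the exact retrieval of Ising patterns. Recent work based on random duality \cite{stojnic} and on dynamical mean-field theory \cite{callegaris} concerns a different problem, in which the correlations are between patterns.

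Our starting point is the work of De Marzo and Iannelli \cite{dmi}, who drew the patterns from an Ising chain at inverse temperature $\beta$. Their main result is a closed formula for the line $\beta_c(\alpha)$ at which the HNN stops satisfying the signal to noise criterion. Their derivation, which is the only one we know, takes the two-point function from the transfer matrix, expands the squared field as a fourfold sum, splits it into four cases and evaluates each in turn. A second computation, based on a factorization of many-spin correlations, deals with DAMs of odd order.

In this paper both computations are replaced by one step: we factor out the first bond of the chain, which leaves an independent copy of the same problem with one site fewer. The tools are classical. Bond variables give the textbook solution of the open Ising chain. In these variables the crosstalk of one pattern is a persistent random walk \cite{goldstein, renshaw}, and factoring out its first sign is the way Kac treated that walk \cite{kac}. What we add is the observation that this step also closes on the covariance of two crosstalk terms and on the $p$-body field, together with a relation between noise and signal that makes the phase diagram evident.

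For the HNN we recover exactly the critical line of Ref.~\cite{dmi}. For odd $p$ we recover its conclusions, namely a capacity of order $N^{p-1}$ that decreases with $\beta$. The variance stated there for odd $p$, however, omits a combinatorial factor and is too small for every $\beta>0$, so in that case we prove a corrected formula.

The material is arranged in this way:
\begin{itemize}
\item Sec.~\ref{sec:s2n} defines the model and the criterion, and passes to bond variables.
\item Sec.~\ref{sec:hnn} proves the formula for the critical line of the HNN.
\item Sec.~\ref{sec:dam} does the same for DAMs of odd order.
\item Sec.~\ref{sec:end} sums up. Two appendices, on which the proofs do not depend, compare our expressions with those of Ref.~\cite{dmi}.
\end{itemize}

\section{Signal to noise technique in bond variables}
\label{sec:s2n}

Fix $p\geq2$ and $0\leq\beta<\infty$, and put $d=p-1$. The patterns $\bm\xi^1,\dots,\bm\xi^K\in\{\pm1\}^N$ are independent configurations of the open Ising chain,
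\begin{equation}
P(\bm\xi^\mu)\propto\exp\Big(\beta\sum_{j=1}^{N-1}\xi_j^\mu\xi_{j+1}^\mu\Big).
\label{eq:ising}
\end{equation}
The neurons follow the rule $\sigma_i\mapsto\sign h_i(\bm\sigma)$, with local field
\begin{equation}
h_i(\bm\sigma)=\frac1{N^{d}}\sum_{\mu=1}^K\xi_i^\mu\sum_{j_1,\dots,j_d}\ \prod_{a=1}^d\xi^\mu_{j_a}\sigma_{j_a},
\label{eq:field}
\end{equation}
where the indices $j_1,\dots,j_d$ differ from one another and from $i$. The HNN is the case $p=2$.\footnote{This is the model with which Ref.~\cite{dmi} computes. The Ising energy is printed there without the restriction to neighbors, but the correlations used are those of Eq.~\eqref{eq:ising}. Likewise, the minus sign printed in its $p$-body field does not enter its calculations.}

As in Ref.~\cite{dmi}, we test the first entry of the first pattern, which is stable when $X=\xi_1^1h_1(\bm\xi^1)$ is positive. We let $N\to\infty$ with $K/N^{d}\to\alpha\in(0,\infty)$, and define the signal and the noise variance by
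\[
w=\lim\,\mean{X},\qquad v=\lim\,\var[X],
\]
where averages are taken over all the patterns. The \emph{retrieval region} is the set of pairs $(\alpha,\beta)$ for which
\begin{equation}
v\leq Cw^2,
\label{eq:criterion}
\end{equation}
and its complement is the \emph{fuzzy phase}. The tolerance $C>0$ is an input, chosen to reproduce the critical load of uncorrelated patterns. Here, as in Ref.~\cite{dmi}, every formula for a critical load refers to this criterion. Its agreement with the long-time dynamics is supported in that work by simulations, and is not proved there or here.

Throughout we write
\[
q=\tanh^2\beta,\qquad u=\frac{q}{1-q}=\sinh^2\beta .
\]
A pattern corresponds bijectively to its first entry $\xi_1^\mu$ and its bonds $b_j^\mu=\xi_j^\mu\xi_{j+1}^\mu$, and the weight \eqref{eq:ising} factorizes in these variables. They are therefore all independent: the $\xi_1^\mu$ are fair signs, and the bonds are signs of mean $\tanh\beta$. For $\mu\geq2$ let $\epsilon_j^\mu=b_j^1b_j^\mu$. The families $(\epsilon_j^\mu)_{\mu\geq2}$ are i.i.d.\ in $j$. Since $\epsilon_j^\mu\epsilon_j^\rho=b_j^\mu b_j^\rho$, we have
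\begin{equation}
\mean{\epsilon_j^\mu}=\mean{\epsilon_j^\mu\epsilon_j^\rho}=q\qquad(\mu\neq\rho).
\label{eq:eps}
\end{equation}
The crosstalk of pattern $\mu$ is built from the products
\begin{equation}
\tau_j^\mu=\xi_1^1\xi_1^\mu\,\xi_{j+1}^1\xi_{j+1}^\mu=\epsilon_1^\mu\epsilon_2^\mu\cdots\epsilon_j^\mu .
\label{eq:tau}
\end{equation}

We shall meet only two kinds of recursion. If $x_0=0$ and $y_n/n^r\to y$ for an integer $r\geq0$, then
\begin{align}
x_{n+1}=q(x_n+y_n)\quad&\Longrightarrow\quad x_n/n^r\to uy,\label{eq:damped}\\
x_{n+1}=x_n+y_n\quad&\Longrightarrow\quad x_n/n^{r+1}\to y/(r+1).\label{eq:free}
\end{align}
The first implication is dominated convergence in $x_n/n^r=\sum_{j=1}^nq^j\,y_{n-j}/n^r$, and the second follows from $\sum_{j<n}j^r\sim n^{r+1}/(r+1)$. The HNN requires only $r=0$.

\section{Hopfield Neural Network with Ising patterns}
\label{sec:hnn}

Let $p=2$ and $0<C<1$. We prove that
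\begin{equation}
w=1+\alpha u,\qquad v=\alpha(1+2u)+\alpha^2u(1+u),
\label{eq:hnnmoments}
\end{equation}
and that the retrieval region is given by $\alpha\leq C$ and $\beta\leq\beta_c(\alpha)$, where
\begin{equation}
1+\alpha\sinh^2\beta_c(\alpha)=\frac{2}{\alpha+\sqrt{\alpha^2+4-4C}} .
\label{eq:hnnline}
\end{equation}
With $C=\alpha_c$, these are the large $N$ results (20)--(22) of Ref.~\cite{dmi}. Appendix~\ref{app:hnn} converts them to the notation used there.

Put $S_n^\mu=\tau_1^\mu+\dots+\tau_n^\mu$. By Eqs.~\eqref{eq:field} and \eqref{eq:tau},
\begin{equation}
NX=N-1+\sum_{\mu=2}^KS_{N-1}^\mu .
\label{eq:X}
\end{equation}
Every $\tau_j^\mu$ contains the factor $\epsilon_1^\mu$, so that
\begin{equation}
S_{n+1}^\mu=\epsilon_1^\mu\,\big(1+\tilde S_n^\mu\big),
\label{eq:key}
\end{equation}
where a tilde means that each $\epsilon_j^\mu$ is replaced by $\epsilon_{j+1}^\mu$. The family $(\tilde S_n^\mu)_\mu$ has the law of $(S_n^\mu)_\mu$ and is independent of $(\epsilon_1^\mu)_\mu$.

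Let $m_n=\mean{S_n^\mu}$, $s_n=\mean{(S_n^\mu)^2}$ and $c_n=\mean{S_n^\mu S_n^\rho}$ for $\mu\neq\rho$. All three vanish at $n=0$. We average Eq.~\eqref{eq:key}, its square, and its product with the same equation for $\rho$. By Eq.~\eqref{eq:eps} this gives the recursions on the left, and Eqs.~\eqref{eq:damped} and \eqref{eq:free} give the limits on the right:
\begin{equation}
\begin{aligned}
m_{n+1}&=q\,(1+m_n), &\qquad m_n&\to u,\\
s_{n+1}&=1+2m_n+s_n, & s_n/n&\to1+2u,\\
c_{n+1}&=q\,(1+2m_n+c_n), & c_n&\to u(1+2u).
\end{aligned}
\label{eq:three}
\end{equation}
Taking $n=N-1$, we get from Eq.~\eqref{eq:X}
\[
\mean{X}=\frac{n+(K-1)m_n}{N},\qquad
\var[X]=\frac{(K-1)(s_n-m_n^2)+(K-1)(K-2)(c_n-m_n^2)}{N^2},
\]
and Eq.~\eqref{eq:hnnmoments} follows.

To draw the phase diagram, observe that Eq.~\eqref{eq:hnnmoments} says $v=w^2+\alpha w-1$. The criterion \eqref{eq:criterion} thus becomes
\begin{equation}
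(1-C)\,w^2+\alpha w\leq1,\qquad w=1+\alpha\sinh^2\beta .
\label{eq:quadratic}
\end{equation}
The left side of the inequality increases strictly, continuously and without bound in each of $\alpha$ and $\beta$. At $\beta=0$ the inequality reads $\alpha\leq C$, which explains the choice $C=\alpha_c$. For $\alpha\leq C$ it holds until $w$ reaches the positive root of the quadratic, and this is Eq.~\eqref{eq:hnnline}. The proof is complete.

The effect of the correlations can also be read from Eq.~\eqref{eq:quadratic}. Its left side tends to $1-C<1$ as $\alpha\to0$, so the critical load is positive at every finite $\beta$. By the monotonicity just noted, this load is a strictly decreasing function of $\beta$.

\section{Dense Associative Memories with Ising patterns}
\label{sec:dam}

Now let $p\geq3$ be odd, so that $d$ is even. We prove that
\begin{equation}
w=1,\qquad v=\alpha\,d!\,F_d(u),\qquad F_d(u)=\sum_{r=0}^d\binom dr\binom{2r}{r}u^r .
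\label{eq:dammoments}
\end{equation}

Let $e_k^\mu$ be the $k$th elementary symmetric polynomial in $\tau_1^\mu,\dots,\tau_n^\mu$, that is, the sum of their products over all $k$-element sets of indices. We omit $\mu$ when a single value of it is involved. Since $(\xi_1^1\xi_1^\mu)^d=1$, Eqs.~\eqref{eq:field} and \eqref{eq:tau} give, with $n=N-1$,
\[
X=\frac{d!}{N^d}\bigg[\binom nd+\sum_{\mu=2}^K\xi_1^1\xi_1^\mu\,e_d^\mu\bigg].
\]
The signs $\xi_1^1\xi_1^\mu$ are fair, and independent of one another and of the bonds. The terms of the sum are therefore centered and uncorrelated, whence
\begin{equation}
w=1,\qquad \var[X]=\frac{K-1}{N^d}\,(d!)^2\,\frac{\mean{e_d^2}}{N^d}.
\label{eq:damvar}
\end{equation}

We again factor out the first bond. From $(\tau_1,\dots,\tau_{n+1})=\epsilon_1\,(1,\tilde\tau_1,\dots,\tilde\tau_n)$ we see that $e_k(\tau_1,\dots,\tau_{n+1})=\epsilon_1^k\,(\tilde e_k+\tilde e_{k-1})$, where $\epsilon_1^k$ denotes the $k$th power of $\epsilon_1$. The averages $a_k(n)=\mean{e_k(\tau_1,\dots,\tau_n)}$ thus obey Pascal's rule with a factor $q$ in the odd columns:
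\[
a_k(n+1)=\big[a_k(n)+a_{k-1}(n)\big]\times
\begin{cases}q,&k\text{ odd},\\1,&k\text{ even},\end{cases}
\]
with $a_0(n)=1$ and $a_k(0)=0$ for $k\geq1$. Starting from $a_0$ and applying Eqs.~\eqref{eq:damped} and \eqref{eq:free} alternately, we obtain
\begin{equation}
\frac{a_{2r}(n)}{n^r}\to\frac{u^r}{r!},\qquad \frac{a_{2r+1}(n)}{n^r}\to\frac{u^{r+1}}{r!}.
\label{eq:a}
\end{equation}

It remains to express $e_d^2$ through the $e_k$. As $\tau_j^2=1$, the monomials of two $d$-element sets multiply to the monomial of their symmetric difference. To produce a given difference of size $2r$, one chooses which $r$ of its elements lie in the first set, and then the $d-r$ elements common to both sets. Hence, for $n\geq2d$,
\[
e_d^2=\sum_{r=0}^d\binom{2r}{r}\binom{n-2r}{d-r}e_{2r},
\]
which is the classical product rule for Krawtchouk polynomials. By Eq.~\eqref{eq:a},
\[
\frac{\mean{e_d^2}}{n^d}\to\sum_{r=0}^d\binom{2r}{r}\frac{u^r}{(d-r)!\,r!}=\frac{F_d(u)}{d!}.
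\]
Inserting this in Eq.~\eqref{eq:damvar} completes the proof of Eq.~\eqref{eq:dammoments}.

Since $F_d(0)=1$, a critical load $\alpha_c^{(p)}$ at $\beta=0$ corresponds to $C=d!\,\alpha_c^{(p)}$. The retrieval region is then
\begin{equation}
\alpha\leq\frac{\alpha_c^{(p)}}{F_{p-1}(\sinh^2\beta)} .
\label{eq:damline}
\end{equation}
The polynomial $F_{p-1}$ has positive coefficients. The capacity is therefore of order $N^{p-1}$ at every finite $\beta$, with a prefactor that strictly decreases in $\beta$. For $p=3$ we have $F_2(u)=1+4u+6u^2$, and the critical line is
\begin{equation}
\sinh^2\beta_c^{(3)}=\frac{\sqrt{6\alpha_c^{(3)}/\alpha-2}-2}{6},\qquad 0<\alpha\leq\alpha_c^{(3)}.
\label{eq:p3}
\end{equation}
Ref.~\cite{dmi} has $1+4u+2u^2$ in place of $F_2$. We locate the source of the difference in Appendix~\ref{app:dam}.

\section{Conclusions}
\label{sec:end}

The signal to noise analysis of Ising patterns rests on the independence of the bonds of the chain. Once the first bond is factored out, the moments of the field satisfy linear recursions in the length of the chain, and their limits can be read off directly. For the HNN this reduces the computation of De Marzo and Iannelli to the three lines of Eq.~\eqref{eq:three}, and their phase diagram to the inequality \eqref{eq:quadratic}. For DAMs of odd order the same step gives the exact limiting noise and the corrected boundary \eqref{eq:damline}.

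These results describe the field felt by a neuron when the network sits on a stored pattern. Locating the retrieval threshold of the iterated dynamics is a separate problem, which two moments of that field do not settle. It would also be useful to repeat the numerical fit of $\alpha_c^{(3)}$ made in Ref.~\cite{dmi}, this time with Eq.~\eqref{eq:p3}.

\begin{thebibliography}{99}
\bibitem{hopfield} J. J. Hopfield, Proc. Natl. Acad. Sci. USA \textbf{79}, 2554 (1982).
\bibitem{ags} D. J. Amit, H. Gutfreund, and H. Sompolinsky, Phys. Rev. Lett. \textbf{55}, 1530 (1985).
\bibitem{baldi} P. Baldi and S. S. Venkatesh, Phys. Rev. Lett. \textbf{58}, 913 (1987).
\bibitem{abbott} L. F. Abbott and Y. Arian, Phys. Rev. A \textbf{36}, 5091 (1987).
\bibitem{krotov} D. Krotov and J. J. Hopfield, Adv. Neural Inf. Process. Syst. \textbf{29}, 1172 (2016).
\bibitem{monasson} R. Monasson, J. Phys. I France \textbf{3}, 1141 (1993).
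\bibitem{lowe} M. L\"owe, Ann. Appl. Probab. \textbf{8}, 1216 (1998).
\bibitem{lowevermet} M. L\"owe and F. Vermet, Stat. Probab. Lett. \textbf{75}, 237 (2005).
\bibitem{stojnic} M. Stojnic, arXiv:2610.38437 (2026).
\bibitem{callegaris} A. Callegaris and Y. Kabashima, arXiv:2610.40060 (2026).
\bibitem{dmi} G. De Marzo and G. Iannelli, \emph{Effect of spatial correlations on Hopfield Neural Network and Dense Associative Memories}, arXiv:2207.05218. Equation numbers and comparisons refer to the version of July 2022.
\bibitem{goldstein} S. Goldstein, Q. J. Mech. Appl. Math. \textbf{4}, 129 (1951).
\bibitem{renshaw} E. Renshaw and R. Henderson, J. Appl. Probab. \textbf{18}, 403 (1981).
\bibitem{kac} M. Kac, Rocky Mountain J. Math. \textbf{4}, 497 (1974).
\end{thebibliography}

\appendix

\section{Further computations for the HNN}
\label{app:hnn}

Ref.~\cite{dmi} uses the correlation length $L=-1/\ln\tanh\beta$, in terms of which $u=1/(e^{2/L}-1)$. Its Eqs.~(20) and (21) have the limits $1+\alpha u$ and $1+\alpha+4\alpha u+\alpha^2u+2\alpha^2u^2$. By Eq.~\eqref{eq:hnnmoments}, these equal $w$ and $w^2+v$.

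For the critical line, let $0<\alpha<C$ and $D=\sqrt{\alpha^2+4-4C}$. Since $(2-\alpha)^2-D^2=4(C-\alpha)$, Eq.~\eqref{eq:hnnline} gives
\[
\frac1{\sinh^2\beta_c}=\frac{\alpha(\alpha+D)}{2-\alpha-D}=\frac{\alpha(\alpha+D+2-2C)}{2(C-\alpha)} .
\]
Adding $1$ and inverting, we find
\[
\tanh^2\beta_c=\frac{2(C-\alpha)}{\alpha^2+\alpha\sqrt{4+\alpha^2-4C}+2C-2\alpha C},
\]
which for $C=\alpha_c$ is Eq.~(22) of Ref.~\cite{dmi}. At $\alpha=C$ both forms give $\beta_c=0$.

This formula concerns the neuron at the end of the chain. At a general site $i$, the crosstalk in Eq.~\eqref{eq:X} is replaced by two sums of the same kind, of lengths $i-1$ and $N-i$. They involve disjoint bonds, so they are independent, and their means and variances add. If both lengths diverge, Eq.~\eqref{eq:three} gives
\[
w=1+2\alpha u,\qquad v=\alpha(1+2u)+2\alpha^2u(1+u)=\tfrac12(w^2-1)+\alpha w .
\]
The criterion becomes $(1-2C)w^2+2\alpha w\leq1$. For $C<1/2$, the critical line in the bulk is therefore Eq.~\eqref{eq:hnnline} with $(\alpha,C)$ replaced by $(2\alpha,2C)$.

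\section{Further computations for the Dense Associative Memories}
\label{app:dam}

In our notation, the limiting variance stated in Sec.~IV of Ref.~\cite{dmi} is
\begin{equation}
\alpha\,d!\sum_{r=0}^d\binom dr\frac{(2u)^r}{r!}.
\label{eq:old}
\end{equation}
Because $\binom{2r}{r}=(2r-1)!!\,2^r/r!$, its $r$th term is smaller than that of Eq.~\eqref{eq:dammoments} by the factor $(2r-1)!!$. The two expressions agree to first order in $u$, and differ whenever $d\geq2$ and $\beta>0$.

The factor is lost in Appendix~B of that work. There the squared $2r$-point function, summed over ordered tuples of distinct sites, is replaced by the $r$th power of the two-site sum, which is asymptotic to $(2uN)^r$. The exact sum is $(2r)!\,a_{2r}(N-1)$, which by Eq.~\eqref{eq:a} is asymptotic to $(2r-1)!!\,(2uN)^r$. In other words, only one of the $(2r-1)!!$ pairings of the sites was counted.

The case $p=3$ admits an independent check. Here $2e_2=S_n^2-n$, so that $v/\alpha=\lim\,\mean{(S_n^2/n-1)^2}$. By the central limit theorem for the two-state Markov chain $(\tau_j)$, the variable $S_n/\sqrt n$ converges in law to a centered Gaussian of variance $1+2u$. Fatou's lemma then gives
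\[
v/\alpha\geq3(1+2u)^2-2(1+2u)+1=2+8u+12u^2 .
\]
Eq.~\eqref{eq:dammoments} attains this bound, whereas Eq.~\eqref{eq:old} gives the smaller value $2+8u+4u^2$.

\end{document}
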